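\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\hfill \rule{0.5em}{0.5em}\par\medskip}
\renewcommand{\labelenumi}{\textrm{(\alph{enumi})}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Core Ranges of Generalised Gately Values}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The generalised Gately values of a regular cooperative game form a curve of imputations, indexed by a parameter $\alpha>0$. We ask how often this curve can leave the Core and return to it. For $n\ge 3$ players it does so at most $(n-3)(2^{n-2}-1)$ times. This bound is exact for three and four players, and there are totally balanced games with $(1-o(1))\,2^n$ returns. For convex games we determine the largest number of returns on any fixed non-degenerate parameter interval $I$, up to a factor polynomial in $n$. It is $2^{n/4}$ if $\sup I<1$ and $2^{n/3}$ if $\sup I\ge 1$, so the growth rate changes exactly at Gately's original value. Both rates are attained by games with non-negative Harsanyi dividends.
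\end{abstract}

\begin{description}
\item[Keywords:] Cooperative game; Gately value; Core; convex game; top dominance.
\item[JEL classification:] C71
\end{description}

\section{Introduction: Gately values as Core selectors}

\citet{Gately1974} proposed to share the gains from cooperation so that no player has an unduly large propensity to disrupt the agreement. \citet{LV1976} carried this idea from three players to $n$ players and observed that the outcome can then miss a non-empty Core. Conditions for its uniqueness were given by \citet{SA2019}. Gately's solution has since been used to measure power in networks \citep{GM2023} and has been placed in a general theory of compromise values \citep{GB2025}.

\citet{GM2025} embed Gately's solution in a one-parameter family. Their \emph{$\alpha$-Gately value} divides the surplus in proportion to the $\alpha$-th powers of the players' net marginal contributions. Small values of $\alpha$ give nearly equal shares to all who contribute, large values favour the most productive players, and $\alpha=1$ gives Gately's own proposal. They show that the $\alpha$-Gately value is in the Core exactly when the game satisfies a system of inequalities, which they call $\alpha$-top dominance.

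That criterion treats one parameter at a time. Here we study the set of all parameters that satisfy it, which we call the \emph{Core range} of the game. Gilles and Mallozzi compute this set for several 3-player games and find the whole half-line, a compact interval and a single point. This suggests a simple picture, in which a rule fails to be stable only by being too egalitarian or too unequal. If two Gately values are in the Core, must those between them be in the Core as well? If not, how many \emph{gaps} can the Core range have? To our knowledge these questions have not been raised before.

\paragraph{Gaps in the Core range of regular games}

We show that a regular game with $n\ge 3$ players has at most $(n-3)(2^{n-2}-1)$ gaps. The simple picture is therefore correct for three players. It fails for four, where the bound of three gaps is attained. For large $n$ we construct totally balanced games in which almost every coalition opens a gap of its own. The maximal number of gaps thus lies between $(1-o(1))\,2^n$ and $n\,2^{n-2}$. We leave the remaining factor of order $n$ open.

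\paragraph{Convex games and the role of Gately's original value}

Our main result concerns convex games \citep{Shapley1971}. Convexity lowers the maximal number of gaps exponentially, although that number remains exponential. Up to polynomial factors, it is $2^{n/4}$ on a fixed non-degenerate parameter interval with supremum below $1$, and $2^{n/3}$ on every other such interval.

The two exponents have an informal explanation. To double the number of gaps one needs a group of players whose joint payoff rises very slowly with $\alpha$, and another whose joint payoff falls very slowly. A player with a rising payoff holds at least an average share of the surplus, and it turns out that a slowly rising group then needs two members. A slowly falling group can consist of one player with a tiny share. Such players are excluded, however, if the Core range contains a parameter well below $1$. A doubling therefore costs either $2+1$ or $2+2$ players.

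\paragraph{Relationship with parametric optimisation}

The closest mathematical precedents concern objectives that depend linearly on a parameter. \citet{Carstensen1983} and \citet{Mulmuley1999} showed that a parametric minimum cut can change superpolynomially often; see \citet{NRTW2025} for a survey. Lemma \ref{lem:cut} below is a construction in that tradition. Our upper bound uses a nesting argument of the kind introduced by \citet{Topkis1978}, a lemma of Goemans on subset sums \citep[see][]{Radzik1998}, and the control of unions and intersections of nearly tight sets, as in \citet{GGJ2017}. These works do not determine the exponents above. In our problem the path is curved, and it is dictated by the same game that defines the Core.

\paragraph{Structure of the paper}

Section 2 presents a game with a disconnected Core range. Section 3 introduces the formal notions. Section 4 treats arbitrary regular games. Section 5 proves the matching bounds for convex games.

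\section{An illustrative example: Two separate partnerships}

Five firms can undertake three bilateral projects. Firm 1 has one project with firm 2 and one with firm 3, each of worth 2. Firms 4 and 5 have a project of worth 3. A coalition earns the total worth of the projects among its members. This game is convex, the grand coalition earns 7, and the marginal contributions are $(4,2,2,3,3)$. The $\alpha$-Gately value is
\[
g^\alpha=\frac{7}{4^\alpha+2\cdot 2^\alpha+2\cdot 3^\alpha}\,\left(4^\alpha,2^\alpha,2^\alpha,3^\alpha,3^\alpha\right).
\]
A Core imputation must pay exactly 4 to $\{1,2,3\}$ and exactly 3 to $\{4,5\}$. For $g^\alpha$ this amounts to
\[
3\cdot 4^\alpha-8\cdot 3^\alpha+6\cdot 2^\alpha=0 .
\]
Both $\alpha=1$ and $\alpha=2$ solve this equation, and Descartes' rule of signs allows no other solution. The imputations
\[
g^1=\left(2,1,1,\tfrac32,\tfrac32\right)\qquad\mbox{and}\qquad g^2=\left(\tfrac83,\tfrac23,\tfrac23,\tfrac32,\tfrac32\right)
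\]
both arise by splitting each project between its two participants, so both are in the Core. Hence the Core range is $\{1,2\}$.

Two negotiators who favour $\alpha=1$ and $\alpha=2$ thus each propose a stable division, while every parameter between their proposals is blocked by $\{1,2,3\}$. This coalition contains the strongest firm as well as the weakest ones. As $\alpha$ grows, it first loses through its weak members and later gains through its strong member.

\section{Cooperative games and Core ranges}

A \emph{game} on $N=\{1,\ldots,n\}$ is a function $v\colon 2^N\to\mathbb R$ with $v(\varnothing)=0$. We write $v_i=v(\{i\})$, $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $x(S)=\sum_{i\in S}x_i$. The \emph{Core} $C(v)$ consists of all $x\in\mathbb R^N$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for every $S$. We call $x(S)-v(S)$ the \emph{slack} of $S$ at $x$, and say that $S$ \emph{blocks} $x$ if this slack is negative.

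A game is \emph{totally balanced} if all its subgames have non-empty Cores. Every minimum of finitely many additive games has this property \citep{KZ1982}, since an additive game that attains the minimum at $S$ is a Core element of the subgame on $S$. A game is \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$. The unanimity game $u_T$ gives worth 1 to the supersets of $T$ and 0 to other coalitions. The coefficients of a game in the basis of unanimity games are its \emph{dividends}. A game with non-negative dividends is \emph{totally positive}, and is in particular convex.

The marginal contribution of player $i$ is $M_i(v)=v(N)-v(N-i)$, and the net marginal contribution is $m_i=M_i(v)-v_i$.

\begin{definition} \emph{\citep{GM2025}}
A game $v$ is \textbf{regular} if all $m_i$ are non-negative, some $m_i$ is positive, and $\sum_j v_j\le v(N)\le\sum_j M_j(v)$. For $\alpha>0$ its \textbf{$\alpha$-Gately value} is given by
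\[
g_i^\alpha(v)=v_i+\frac{m_i^\alpha}{\sum_{j\in N}m_j^\alpha}\Big(v(N)-\sum_{j\in N}v_j\Big).
\]
\end{definition}
Every convex game that is not additive is regular.

\begin{definition}
The \textbf{Core range} of a regular game $v$ is $A(v)=\{\alpha>0\mid g^\alpha(v)\in C(v)\}$. A \textbf{gap} of $v$ is a non-empty interval $(s,t)$ that is disjoint from $A(v)$ and has $s,t\in A(v)$. It is a gap \textbf{in} the interval $I$ if $s,t\in I$.
\end{definition}

\paragraph{Normalisation and exponential sums}

If $v(N)=\sum_j v_j$, then $g^\alpha(v)$ is constant and there are no gaps. Otherwise we may subtract an additive game and rescale, without changing $A(v)$ or affecting convexity, so that $v_i=0$ for all $i$ and $v(N)=1$. For such a \emph{normalised} game we write
\[
Z(\alpha)=\sum_{j\in N}m_j^\alpha,\qquad p_i(\alpha)=g_i^\alpha(v)=\frac{m_i^\alpha}{Z(\alpha)},\qquad p_S=\sum_{i\in S}p_i,\qquad \sigma_S=p_S-v(S).
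\]
Thus $\sigma_S(\alpha)$ is the slack of $S$ at the $\alpha$-Gately value.

We use \emph{Descartes' rule of signs} in the following form \citep[see][]{Jameson2006}. If $\lambda_1<\cdots<\lambda_k$ and $c_1,\ldots,c_k$ are non-zero, then $\sum_j c_je^{\lambda_j\alpha}$ has no more real zeros than the sequence $c_1,\ldots,c_k$ has sign changes. Applied to $Z\sigma_S$, it shows that $\sigma_S$ either vanishes identically or has fewer than $n$ zeros. Hence $A(v)$ is a finite union of points and intervals, and it is closed in $(0,\infty)$. If it is non-empty, its number of connected components is the number of gaps plus one.

\section{Core ranges of regular games}

We begin with a bound that requires only regularity.

\begin{theorem}\label{thm:upper}
A regular game with $n\ge 3$ players has at most $(n-3)(2^{n-2}-1)$ gaps.
\end{theorem}

\begin{proof}
Let $v$ be normalised, with $m_1\le\cdots\le m_n$.

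We first show that no coalition $N-i$ blocks inside a gap. The Core conditions for these coalitions read $p_i(\alpha)\le m_i$. Together they are equivalent to
\[
\min_{i\colon m_i>0}\ m_i^{1-\alpha}Z(\alpha)\ge 1 .
\]
Note that $m_i^{1-\alpha}Z(\alpha)=m_i\sum_j(m_j/m_i)^\alpha$. On $(0,1]$ the minimum is attained by the smallest positive $m_i$ and is non-decreasing in $\alpha$. On $[1,\infty)$ it is attained by the largest $m_i$ and is non-increasing. The parameters that satisfy these conditions therefore form an interval, which contains both endpoints of every gap.

Next, call a pair $i,j\in S$ with $j\ge i+2$ a \emph{hole} of $S$ if no player between $i$ and $j$ belongs to $S$. Suppose that $S$ blocks somewhere in each of $k\ge 1$ gaps. Then there are $2k+1$ increasing parameters at which $\sigma_S$ is alternately non-negative and negative. For $\tau$ slightly below $v(S)$, the function
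\[
Z(\alpha)\,(p_S(\alpha)-\tau)=(1-\tau)\sum_{i\in S}m_i^\alpha-\tau\sum_{i\notin S}m_i^\alpha
\]
has the strict signs $+,-,+,\ldots,-,+$ at these parameters. In particular $0<\tau<1$.

Collect terms with equal $m_i$ and delete vanishing terms. By Descartes' rule the coefficients have at least $2k$ sign changes. If they have exactly $2k$, then the function has no zero beyond the last of our parameters, so its last coefficient is positive. In every case the coefficients contain a subsequence of length $2k+1$ with signs $+,-,\ldots,+$. A positive coefficient involves a member of $S$, and a negative one involves a non-member. Hence $S$ has at least $k$ holes.

The total number of holes of all coalitions is
\[
\sum_{\ell=1}^{n-2}(n-1-\ell)\,2^{n-2-\ell}=(n-3)2^{n-2}+1 .
\]
Of these, $n-2$ belong to coalitions of size $n-1$. Subtracting them gives the assertion.
\end{proof}

\begin{corollary}
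The Core range of a regular 3-player game is connected.
\end{corollary}

The next theorem shows that the bound is exact for four players, and within a factor of order $n$ of the truth in general.

\begin{theorem}\label{thm:lower}
\mbox{}
\begin{enumerate}
\item There is a regular 4-player game with three gaps.
\item As $n\to\infty$, there are regular, totally balanced $n$-player games with at least $(1-o(1))\,2^n$ gaps.
\end{enumerate}
\end{theorem}

For the proof we choose the curve first and the game afterwards. Given $\lambda\in\mathbb R^N$, let $p_i(\alpha)=e^{\alpha\lambda_i}/\sum_je^{\alpha\lambda_j}$. We say that $S$ \emph{dips} on a compact interval $J\subset(0,\infty)$ if $\min_Jp_S$ is strictly smaller than the values of $p_S$ at both endpoints of $J$.

\begin{lemma}\label{lem:generic}
Let $n\ge 4$. For almost every $\lambda\in\mathbb R^N$ the following holds. If all members of a family $\mathcal F$ of coalitions dip on $J$, then there is a finite set $X\subset J$ such that
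\begin{enumerate}
\item $\min_Xp_S>\min_Jp_S$ for all $S\in\mathcal F$, and
\item a regular game $v$ has at least $|\mathcal F|$ gaps whenever $g^\alpha(v)=p(\alpha)$ for all $\alpha$, $X\subseteq A(v)$, and $v(S)>\min_Jp_S$ for all $S\in\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S,T$ be non-empty proper coalitions with $T\ne S$ and $T\ne N\setminus S$. We claim that the vectors $\lambda$ for which $p_S'$ and $p_T'$ have a common zero $\alpha>0$ form a null set.

At such a zero put $\mu=\sum_jp_j\lambda_j$, $y_i=\alpha(\lambda_i-\mu)$ and $z_i=y_ie^{y_i}$. Since $p_i'=p_i(\lambda_i-\mu)$, the vector $z$ is proportional to $p'$, and so $z(N)=z(S)=z(T)=0$. These three equations are linearly independent. They express three coordinates of $z$ as smooth functions of the other $n-3$ coordinates of $y$. For each of these three coordinates, $y_i$ either equals $-1$ or is obtained from $z_i$ through one of the two smooth inverse branches of $y\mapsto ye^y$. Hence $y$ lies in a finite union of smooth images of open subsets of $\mathbb R^{n-3}$. As $\lambda_i=\mu+y_i/\alpha$, the vector $\lambda$ lies in a finite union of smooth images of open subsets of $\mathbb R^{n-1}$. This proves the claim.

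Take $\lambda$ outside all these null sets. For $S\in\mathcal F$ the function $p_S$ is analytic and non-constant, so it has finitely many minimisers on $J$, and these are interior. Distinct members of $\mathcal F$ have no common minimiser. For complementary coalitions this holds because $p_{N\setminus S}=1-p_S$, and for other pairs it follows from the claim. Let $X$ avoid all these minimisers and contain a point before the first, a point after the last, and a point between any two consecutive ones. Then (a) holds. In (b) every minimiser lies outside $A(v)$, and the points of $X$ place the minimisers in different gaps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For large $\omega$ let $\lambda_i=-\omega^{i-n-1}$ and $\alpha_k=\omega^{n-k+1/2}$, so that $1<\alpha_n<\cdots<\alpha_1$. As $\omega\to\infty$, the weight $e^{\alpha_k\lambda_i}$ tends to 1 for $i\le k$ and to 0 for $i>k$. Thus $p(\alpha_k)$ tends to equal division among the first $k$ players. We perturb $\lambda$ so that Lemma \ref{lem:generic} applies, keeping these limits and keeping all $\lambda_i$ negative.

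\medskip\noindent
For (a), write $p_{13}$ for $p_{\{1,3\}}$, and similarly for other pairs. The values of $p_{13}$ at $\alpha_4,\alpha_3,\alpha_2,\alpha_1$ tend to $\frac12,\frac23,\frac12,1$. So there are $s\in(\alpha_4,\alpha_3)$ and $t\in(\alpha_2,\alpha_1)$ with $p_{13}(s)=p_{13}(t)=0.6$. At $s$ the first three weights tend to 1. At $t$ the first weight tends to 1 and the last two tend to 0. Therefore
\[
p(s)\to(0.3,\,0.3,\,0.3,\,0.1)\qquad\mbox{and}\qquad p(t)\to(0.6,\,0.4,\,0,\,0).
\]
Moreover $p_{13}(\alpha_2)\to\frac12$, while $p_{14}(\alpha_3)$ and $p_{24}(\alpha_3)$ tend to $\frac13$. Hence $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$ dip on $[s,t]$ for large $\omega$.

Take $X$ from Lemma \ref{lem:generic} and put $m_i=ce^{\lambda_i}$, with $c$ so large that all $m_i\ge 1$. Define $v_i=0$, $v(N)=1$, $v(N-i)=1-m_i$, and $v(S)=\min_Xp_S$ for $|S|=2$. This game is regular and meets the conditions of Lemma \ref{lem:generic}(b). It has three gaps.

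\medskip\noindent
For (b), let $n$ be large, $k_0=\lceil n/2\rceil$ and $s_k=|S\cap\{1,\ldots,k\}|$. Let $\mathcal F$ consist of all $S$ with
\begin{equation}\label{eq:walk}
\min_{k_0<k<n}\frac{s_k}{k}\le\min\left\{\frac{s_{k_0}}{k_0},\frac{s_n}{n}\right\}-\frac4n .
\end{equation}
We first count $\mathcal F$. Draw $S$ uniformly at random and let $\ell=\lfloor n^{1/4}\rfloor$. By Chebyshev's inequality, with probability $1-o(1)$ both $\theta=s_{k_0}/k_0$ and $\theta'=s_n/n$ are within $1/\ell$ of $\frac12$. A simple symmetric random walk almost surely visits every integer. So with probability $1-o(1)$ there are also $1\le j,j'\le\ell$ with
\[
s_{k_0+j}-s_{k_0}\le\tfrac12j-5\qquad\mbox{and}\qquad s_n-s_{n-j'}\ge\tfrac12j'+5 .
\]
Then $s_{k_0+j}\le\theta(k_0+j)-4$ and $s_{n-j'}\le\theta'(n-j')-4$, which imply (\ref{eq:walk}). Hence $|\mathcal F|=(1-o(1))\,2^n$.

Put $J=[\alpha_n,\alpha_{k_0}]$. Take $\omega$ so large that $|p_S(\alpha_k)-s_k/k|<\frac1{2n}$ for all $S$ and $k$, and that $\sum_je^{\alpha\lambda_j}\ge n/3$ on $J$. By (\ref{eq:walk}), every $S\in\mathcal F$ has at least four members, dips on $J$, and satisfies $\min_Jp_S<(|S|-3)/n$. With $m_i=\frac3ne^{\lambda_i}$ we have $p_i(\alpha)\le m_i\le\frac3n$ on $J$, because $\alpha>1$ there.

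Take $X$ from Lemma \ref{lem:generic}. Define $y^i,z^i\in\mathbb R^N$ by $y^i_i=0$ and $z^i_i=1$, and by $y^i_j=1$ and $z^i_j=(1-m_i)/(n-1)$ for $j\ne i$. The game
\[
v(S)=\min\left\{\,\min_{\alpha\in X}p_S(\alpha),\ \min_{i\in N}y^i(S),\ \min_{i\in N}z^i(S)\right\}
\]
is totally balanced. It has $v_i=0$ and $v(N)=1$. Since $p_i\le m_i$ on $X$, it also has $v(N-i)=1-m_i$. So $v$ is regular, $g^\alpha(v)=p(\alpha)$ and $X\subseteq A(v)$. For $S\in\mathcal F$ we have $y^i(S)\ge 1$ and $z^i(S)\ge(|S|-3)/n$. Together with Lemma \ref{lem:generic}(a) this gives $v(S)>\min_Jp_S$. Hence $v$ has at least $|\mathcal F|$ gaps.
\end{proof}

\section{Core ranges of convex games}

For convex games the growth rate depends on where the parameter is allowed to lie.

\begin{theorem}\label{thm:main}
Let $I\subseteq(0,\infty)$ be an interval with non-empty interior. Put $h=4$ if $\sup I<1$ and $h=3$ if $\sup I\ge 1$.
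\begin{enumerate}
\item There is a constant $c$, depending only on $I$, such that every regular convex $n$-player game has at most $n^c\,2^{n/h}$ gaps in $I$.
\item For every $n\ge h+5$ there is a regular, totally positive $n$-player game with at least $2^{\lfloor(n-5)/h\rfloor-1}$ gaps in $I$.
\end{enumerate}
\end{theorem}

We prove the two assertions in the next two subsections.

\subsection{Bounding the number of gaps}

Given a family $\mathcal F$ of coalitions, consider the players who belong to some but not all of its members. Two such players are equivalent if they belong to the same members of $\mathcal F$. We call the equivalence classes the \emph{cells} of $\mathcal F$. For $S,T\in\mathcal F$ the set $S\setminus T$ is a union of cells.

\begin{lemma}\label{lem:convex}
Let $v$ be convex and let $x,x'\in C(v)$.
\begin{enumerate}
\item If $x(S)=v(S)$ and $x'(T)=v(T)$, then $x'(T\setminus S)\le x(T\setminus S)$ and $x(S\setminus T)\le x'(S\setminus T)$.
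\item Suppose that every member of $\mathcal F$ has slack at most $\tau$ at both $x$ and $x'$. If $\{i\}$ is a cell of $\mathcal F$, then $|x_i-x_i'|\le 2(n+1)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), convexity gives $x(S)+x'(T)\le v(S\cup T)+v(S\cap T)\le x(S\cup T)+x'(S\cap T)$. This is the first inequality, and the second is symmetric.

For (b), choose at most $n+1$ members of $\mathcal F$: one that contains $i$, one that omits $i$, and for every $j\ne i$ one that contains exactly one of $i$ and $j$. Let $D$ be the intersection of the chosen sets that contain $i$, and let $U$ be the union of the others. Every $j\in D-i$ lies in $U$, so $U\cup D=U+i$.

At a Core point the slack is a non-negative submodular function. The slack of a union or an intersection is therefore at most the sum of the slacks. It follows that $U$ and $U+i$ have slacks in $[0,(n+1)\tau]$ at both $x$ and $x'$. The difference of these two slacks is the payoff of $i$ minus the constant $v(U+i)-v(U)$, which gives (b).
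\end{proof}

\paragraph{The tangent of the Gately curve}

In a normalised convex game a player with $m_i=0$ is a null player, and can be deleted without changing $A(v)$. If all $m_i$ are equal, there are no gaps. For the rest of this subsection we therefore assume that the numbers $\lambda_i=\ln m_i$ are finite and not all equal. Put $\mu(\alpha)=\sum_ip_i(\alpha)\lambda_i$. Differentiation gives
\begin{equation}\label{eq:der}
p_i'=p_i(\lambda_i-\mu),\qquad \mu'=\sum_ip_i(\lambda_i-\mu)^2>0,\qquad p_i''=p_i\left((\lambda_i-\mu)^2-\mu'\right).
\end{equation}
In particular $\|p''\|_1\le 2\mu'$.

\begin{definition}
A compact interval $W\subset(0,\infty)$ is \textbf{flat for player $i$} if every coalition $S$ for which $p_S'$ has a zero in $W$ satisfies $|p_S'|\le\frac1{4n}|p_i'|$ throughout $W$.
\end{definition}

Flatness involves exponentially many coalitions. Nevertheless, it seldom fails for a player whose payoff is not too small.

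\begin{lemma}\label{lem:flat}
Let $L\ge n$, and let $J\subset(0,\infty)$ be a compact interval on which $p_i\ge 1/L$ and $\mu\ne\lambda_i$. Any family of compact subintervals of $J$ that have disjoint interiors and are not flat for $i$ has $O(L^6)$ members, with an absolute implied constant.
\end{lemma}

\begin{proof}
Put $\eps=\frac1{4n}$ and $\rho=|p_i'|>0$. Let $\beta$ be the endpoint of $J$ at which $\mu$ is closest to $\lambda_i$. Define
\[
y=p'(\beta)\qquad\mbox{and}\qquad\psi(\alpha)=\frac{p'(\alpha)-y}{\rho(\alpha)} .
\]
By (\ref{eq:der}), on $J$ we have $\|p'(\alpha)-y\|_1\le 2|\mu(\alpha)-\mu(\beta)|\le 2|\mu(\alpha)-\lambda_i|\le 2L\rho(\alpha)$. Hence $\|\psi\|_1\le 2L$.

For constants $b,b'$, the function $Z^2(p_j'-b-b'p_i')$ is an exponential sum whose exponents have the form $\lambda_k+\lambda_l$. It vanishes identically or has fewer than $n^2$ zeros. So each of the functions $\rho,\psi_1,\ldots,\psi_n$ is constant on $J$ or takes every value fewer than $n^2$ times. In particular, each $\psi_j$ has total variation at most $4Ln^2$ on $J$.

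An interval that is not flat contains, by continuity, points $\xi$ and $\eta$ with $p_S'(\xi)=0$ and $|p_S'(\eta)|=\eps\rho(\eta)$ for some $S$. Note that
\begin{equation}\label{eq:split}
\frac{p_S'}{\rho}=\frac{y(S)}{\rho}+\sum_{j\in S}\psi_j .
\end{equation}
By the bound on total variation, at most $8Ln^3/\eps=32Ln^4$ intervals of the family have $\|\psi(\xi)-\psi(\eta)\|_1\ge\eps/2$.

Consider any other interval of the family. By (\ref{eq:split}), the values of $|y(S)|/\rho$ at $\xi$ and $\eta$ differ by more than $\eps/2$, and both are at most $2L+\eps\le 3L$. Let $z$ be the larger one. Between $\xi$ and $\eta$ the function $|y(S)|/\rho$ takes every value in $(z-\eps/4,z)\subseteq(\eps/4,3L)$. Hence, between these points, $\ln\rho$ covers an interval of length at least $\eps/(12L)$ within the set
\[
Y=\left\{\,\ln|y(T)|-\ln u\ \middle|\ T\subseteq N,\ y(T)\ne 0,\ \eps/4\le u\le 3L\,\right\}.
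\]
As $\rho$ is then non-constant, it takes every value fewer than $n^2$ times. The number of these intervals is therefore at most $12Ln^2|Y|/\eps$, where $|Y|$ is the Lebesgue measure of $Y$.

To bound $|Y|$ we use Goemans' lemma \citep[see][]{Radzik1998}, and include a short proof. Choose $T_1$ to maximise $|y(T)|$. For as long as possible, choose $T_{k+1}$ to maximise $|y(T)|$ subject to $0<|y(T)|\le\frac12|y(T_k)|$. Let this process end with $T_q$. The $2^q$ subset sums of $y(T_1),\ldots,y(T_q)$ are distinct, since each term exceeds in absolute value all later ones together. So the corresponding sums of indicator vectors are distinct elements of $\{0,\ldots,q\}^N$. This gives $2^q\le(q+1)^n$, and hence $q=O(n\ln n)$.

Every non-zero $|y(T)|$ is within a factor 2 of some $|y(T_k)|$. Thus $|Y|=O(n\ln n\ln L)$, and the family has $O(Ln^4\ln n\ln L)=O(L^6)$ members.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
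Let $v$ be as above, with at least one gap in $I$. Put $L=n$ if $h=3$. If $h=4$, put $\bar\alpha=\sup I$ and $L=n^{1/(1-\bar\alpha)}$.

\medskip\noindent
\emph{Step 1: Lower bounds on payoffs.} If $p_i'(\alpha)>0$, then $\lambda_i>\mu(\alpha)$. Since the entropy of $p(\alpha)$ is at most $\ln n$, we obtain
\begin{equation}\label{eq:rising}
p_i(\alpha)>\frac{e^{\alpha\mu(\alpha)}}{Z(\alpha)}=\exp\Big(\sum_jp_j(\alpha)\ln p_j(\alpha)\Big)\ge\frac1n .
\end{equation}
Now let $h=4$ and $r_i=m_i/\max_jm_j$. A normalised convex game has $\max_jm_j\le 1$. At any $\alpha\in A(v)\cap I$ we therefore have $r_i^\alpha/n\le p_i(\alpha)\le m_i\le r_i$. This gives $r_i\ge n^{-1/(1-\bar\alpha)}$, and so
\begin{equation}\label{eq:all}
p_i(\alpha)\ge r_i^{\bar\alpha}/n\ge 1/L\qquad\mbox{for all $i\in N$ and all $\alpha\in I$.}
\end{equation}

\noindent
\emph{Step 2: Grouping the gaps.} Since $\mu$ is strictly increasing, the equations $\mu(\alpha)=\lambda_j$ have at most $n$ solutions in total. Discard the at most $2n$ gaps whose closures contain a solution. The solutions divide the remaining gaps in $I$ into at most $n+1$ classes.

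Fix one class, and let $J\subseteq I$ be the smallest compact interval that contains its gaps. Every $p_i$ is strictly monotone on $J$. Call $i$ \emph{heavy} if $p_i\ge 1/L$ on $J$. By (\ref{eq:rising}), all players with increasing payoffs are heavy. By (\ref{eq:all}), all players are heavy if $h=4$.

Scan the gaps of the class from left to right. Add gaps to a \emph{run} for as long as the compact interval that they span is flat for all heavy players. When the next gap would destroy this property, discard it and start a new run. Each discarded gap, together with the possibly empty run before it, spans an interval that is not flat for some heavy player. These intervals have disjoint interiors. By Lemma \ref{lem:flat}, there are $O(nL^6)$ runs and discarded gaps.

\medskip\noindent
\emph{Step 3: The cells of a run.} To each gap $(s,t)$ assign a coalition $S$ that blocks at all parameters immediately to the right of $s$. Such a coalition exists because the slacks are analytic and finite in number. Then $\sigma_S(s)=0$ and $\sigma_S(t)\ge 0$, so $p_S'$ has a zero in the gap.

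Fix a run, let $W=[\alpha_-,\alpha_+]$ be the interval that it spans, and let $\mathcal F$ be its family of assigned coalitions. Both endpoints of $W$ are in $A(v)$. Let $i$ be heavy and put $\Delta=|p_i(\alpha_+)-p_i(\alpha_-)|>0$. For every $S\in\mathcal F$, flatness gives
\[
\max_W|\sigma_S|\le\int_W|p_S'|\le\frac{\Delta}{4n}.
\]
If $\{i\}$ were a cell of $\mathcal F$, Lemma \ref{lem:convex}(b) would give $\Delta\le\frac{2(n+1)}{4n}\Delta<\Delta$. Hence no cell consists of a single heavy player.

\medskip\noindent
\emph{Step 4: Counting within a run.} For a cell $D$, the function $p_D$ is constant or $p_D'$ has fewer than $n^2$ zeros. Cut $W$ at these zeros into at most $n^3$ closed pieces, and fix one piece. On it every cell is \emph{rising}, \emph{falling} or \emph{constant}, according as $p_D$ is strictly increasing, strictly decreasing or constant.

Let $b_+$ and $b_-$ be the numbers of rising and falling cells. By Step 3, we have $2b_++b_-\le n$, and for $h=4$ even $2b_++2b_-\le n$. In both cases
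\[
\min\{b_+,b_-\}\le n/h .
\]
Take two gaps of the run with left endpoints $s<s'$ in the piece, and let $S$ and $T$ be their coalitions. Lemma \ref{lem:convex}(a) gives
\[
p_{S\setminus T}(s)\le p_{S\setminus T}(s')\qquad\mbox{and}\qquad p_{T\setminus S}(s')\le p_{T\setminus S}(s).
\]
If $S$ and $T$ contain the same rising cells, the first inequality shows that $S\setminus T$ contains no falling cell. So, once the set of rising cells is fixed, the sets of falling cells that occur form a chain, which has at most $n+1$ members. The second inequality gives the same conclusion with the roles reversed. Call the set of non-constant cells contained in a coalition its \emph{type}. We have shown that at most $(n+1)2^{n/h}$ types occur among the gaps that start in the piece.

If $S$ and $T$ have the same type, then $\sigma_S-\sigma_T$ is constant. It is non-positive at $s$ and non-negative at $s'$, so $\sigma_S=\sigma_T$. This function has fewer than $n$ zeros. Hence each type accounts for fewer than $n$ gaps.

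Summing over types, pieces, runs and classes, and adding the discarded gaps, we find $O(n^7L^6\,2^{n/h})$ gaps in $I$.
\end{proof}

\subsection{Constructing totally positive games with many gaps}

The lower bounds can be realised arbitrarily close to a prescribed parameter.

\begin{theorem}\label{thm:construct}
Let $h=4$ and $\alpha_0>0$, or let $h=3$ and $\alpha_0\ge 1$. Let $n\ge h+5$, $r=\lfloor(n-5)/h\rfloor$ and $0<\gamma<\alpha_0$. Then there is a regular, totally positive $n$-player game $v$ with $\alpha_0\in A(v)$ that has at least $2^{r-1}$ gaps in each of the intervals $(\alpha_0-\gamma,\alpha_0)$ and $(\alpha_0,\alpha_0+\gamma)$.
\end{theorem}

The combinatorial ingredient is a cut function with geometrically growing weights. For $j=1,\ldots,r$ put $c_j=3^{j-1}$ and $\ell_j=c_j\sum_{i\ne j}c_i$, and let $f_0=\sum_j(c_j^2-\ell_j)$. For $y,z\in\{0,1\}^r$ define
\[
a=\sum_jc_j(y_j-z_j)\qquad\mbox{and}\qquad f=f_0+2\sum_j\ell_j(y_j+z_j)-4\sum_{i\ne j}c_ic_jy_iz_j ,
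\]
where the last sum runs over ordered pairs.

\begin{lemma}\label{lem:cut}
If $y_j+z_j=1$ for all $j$, then $f=a^2$. Otherwise $f\ge a^2+1$.
\end{lemma}

\begin{proof}
Put $\chi_j=y_j+z_j-1$ and $b=\sum_jc_j\chi_j$. By expansion,
\[
f=\sum_jc_j^2-\sum_{i\ne j}c_ic_j(2y_i-1)(2z_j-1).
\]
We have $\sum_jc_j(2y_j-1)=b+a$, $\sum_jc_j(2z_j-1)=b-a$ and $(2y_j-1)(2z_j-1)=2\chi_j^2-1$. Therefore
\[
f-a^2=2\sum_jc_j^2\chi_j^2-b^2\ \ge\ \sum_{j\colon\chi_j\ne 0}c_j\Big(c_j-2\sum_{i<j}c_i\Big)=\sum_{j\colon\chi_j\ne 0}c_j .
\]
The first equality gives the first assertion, and the inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construct}]
Partition $N$ into a pair $B$, pairs $P_1,\ldots,P_r$, sets $Q_1,\ldots,Q_r$ of size $h-2$, and a remainder $R$. Then $|R|\ge 3$. We refer to the $P_j$ and $Q_j$ as \emph{teams}. Let $\Lambda$ be the set of players in one-player teams, which is empty for $h=4$, and let $H=N\setminus\Lambda$.

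We use two small positive numbers. First $d$ is chosen sufficiently small, and then $\delta$. All $O$- and $o$-terms refer to $\delta\to 0$ with $n$, $\alpha_0$ and $d$ fixed.

\medskip\noindent
\emph{Step 1: The curve.} For $u\ge 0$ put $\pi=e^u/(1+e^u)$. We call $(1-\pi)u$ and $-\pi u$ the \emph{centred exponents of width $u$}. The function $Y_u(s)=e^{s(1-\pi)u}+e^{-s\pi u}$ satisfies
\[
Y_u'(1)=0\qquad\mbox{and}\qquad V(u):=Y_u''(1)/Y_u(1)=\pi(1-\pi)u^2 .
\]
Put $V_0=Y_d''(1)/(Y_d(1)+|R|)$. As $0<V_0<V(d)$, there is $d_0\in(0,d)$ with $V(d_0)=V_0$. Let $K=\frac12V_0|R|$, $\eps=K\delta^2$ and $\vartheta_j=2K\delta c_j/Y_{d_0}(1)$. We assign exponents $\lambda_i$ to the players as follows.
\begin{itemize}
\item The members of $R$ get exponent 0, and $B$ gets the centred exponents of width $d$.
\item The pair $P_j$ gets the centred exponents of width $d_0$, both increased by $\vartheta_j$.
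\item If $h=4$, the pair $Q_j$ gets the centred exponents of width $d_0$, both decreased by $\vartheta_j$.
\item If $h=3$, the player $q\in Q_j$ gets the solution $\lambda_q<-1$ of $\lambda_qe^{\lambda_q}=-2K\delta c_j$.
\end{itemize}
For $q\in\Lambda$ we have $\lambda_q\to-\infty$ and $|\lambda_q|=O(\ln(1/\delta))$. Hence $\eps=o(e^{\lambda_q})$.

Write $G_D(s)=\sum_{i\in D}e^{s\lambda_i}$, $G=G_N$ and $E=G(1)$. Define
\[
x_i(s)=E\,e^{s\lambda_i}/G(s)\qquad\mbox{and}\qquad x_D(s)=\sum_{i\in D}x_i(s).
\]
At $s=1$ the derivatives of $G_B$ and $G_R$ vanish. Those of $G_{P_j}$ and $G_{Q_j}$ are $2K\delta c_j+O(\delta^2)$ and $-2K\delta c_j+O(\delta^2)$. Thus $G'(1)=O(\delta^2)$. Furthermore, $G''(1)/G(1)\to V_0$ by the choice of $d_0$. It follows that
\[
x_D'(1)=G_D'(1)+O(\delta^2)\qquad\mbox{and}\qquad x_D''(1)=G_D''(1)-V_0G_D(1)+o(1).
\]
The last expression tends to $2K$ for $D=B$ and to 0 for every team. The third derivatives are bounded near $s=1$, uniformly in $\delta$. Taylor's formula now gives, uniformly for $|t|\le 3^r$,
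\begin{equation}\label{eq:taylor}
\begin{aligned}
x_B(1+\delta t)&=x_B(1)+\eps t^2+o(\eps),\\
x_{P_j}(1+\delta t)&=x_{P_j}(1)+2\eps c_jt+o(\eps),\\
x_{Q_j}(1+\delta t)&=x_{Q_j}(1)-2\eps c_jt+o(\eps).
\end{aligned}
\end{equation}

\noindent
\emph{Step 2: An auxiliary game.} For a team $D$ let $\eta_D=\delta$ if $D$ is a pair, and $\eta_D=x_D(1)$ if $D$ is a singleton. In both cases $\eta_D\to 0$ and $\eps=o(\eta_D)$. Define
\begin{align*}
w={}&\left(x_B(1)-\eps(f_0-\tfrac12)\right)u_B+4\eps\sum_{i\ne j}c_ic_j\,u_{P_i\cup Q_j}\\
&+\sum_{j=1}^r\ \sum_{D\in\{P_j,Q_j\}}\Big[(x_D(1)-\eta_D)\,u_D+(\eta_D-2\eps\ell_j)\,u_{B\cup D}\Big].
\end{align*}
For small $\delta$ all dividends are non-negative, and singletons have dividend zero.

Let $\mathcal T=\{\sum_j\pm c_j\}$. This set consists of $2^r$ non-zero integers of the same parity, and it is symmetric about 0. Call $t\in[-3^r,3^r]$ \emph{safe} if its distance from $\mathcal T$ is at least $\frac34$. We claim that for small $\delta$
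\begin{equation}\label{eq:safe}
x_{S\setminus R}(1+\delta t)\ge w(S)\qquad\mbox{for all $S\subseteq N$ and all safe $t$.}
\end{equation}
Payoffs are positive, and $w(S)$ depends only on which of $B$ and the teams are contained in $S$. So we may assume that $S$ is a non-empty union of these sets. If $S$ omits $B$, then $x_S(1+\delta t)-w(S)=\sum_{D\subseteq S}\eta_D+O(\eps)>0$, where the sum is over teams. If $S$ contains $B$, let $y_j$ and $z_j$ indicate whether it contains $P_j$ and $Q_j$. By (\ref{eq:taylor}),
\begin{equation}\label{eq:slack}
x_S(1+\delta t)-w(S)=\eps\left((t+a)^2+(f-a^2)-\tfrac12\right)+o(\eps).
\end{equation}
By Lemma \ref{lem:cut}, either $f-a^2\ge 1$, or $f=a^2$ and $-a\in\mathcal T$. For safe $t$ the factor multiplying $\eps$ is thus at least $\frac1{16}$. This proves (\ref{eq:safe}).

For $t\in\mathcal T$, on the other hand, we can choose one team from each $\{P_j,Q_j\}$ so that $a=-t$. The union of these teams with $B$ makes (\ref{eq:slack}) equal to $-\frac12\eps+o(\eps)$, which is negative.

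\medskip\noindent
\emph{Step 3: Fitting the marginal contributions.} We complete $w$ to a game whose Gately values trace the curve $x$. Put
\[
v=w+2u_R+\sum_{q\in\Lambda}\zeta_q\,u_{R+q}+\sum_{k\in H}\theta_k\,u_{H-k}.
\]
We determine the $n+1$ unknowns $\zeta_q$, $\theta_k$ and $\kappa$ from the linear equations
\begin{equation}\label{eq:system}
v(N)=E\qquad\mbox{and}\qquad M_i(v)=\kappa\,e^{\lambda_i/\alpha_0}\quad\mbox{for all $i\in N$.}
\end{equation}
Recall that $M_i$ is the sum of the dividends of the coalitions that contain $i$. Let $\delta\to 0$ and then $d\to 0$. For $k\in H$ we get $\lambda_k\to 0$ and $M_k(w+2u_R)\to 2$. For $q\in\Lambda$ we get $M_q(w)=e^{\lambda_q}+O(\eps)\to 0$. Finally, $E-w(N)\to|R|$. The coefficients of (\ref{eq:system}) therefore converge to those of the system
\[
\theta(H)+\zeta(\Lambda)=|R|-2,\qquad\zeta_q=0,\qquad 2+\theta(H)-\theta_k+\mathbf 1_{k\in R}\,\zeta(\Lambda)=\kappa ,
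\]
where $q\in\Lambda$ and $k\in H$. This square system has the unique solution
\[
\zeta=0,\qquad\theta_k=\bar\theta:=\frac{|R|-2}{|H|}\in(0,1),\qquad\kappa=|R|-\bar\theta>2 .
\]
So for small $d$ and $\delta$ the system (\ref{eq:system}) has a solution arbitrarily close to this one. In particular $\theta_k>0$ and $\kappa>2$.

If $q\in\Lambda$, then $h=3$ and $\alpha_0\ge 1$. Since $\lambda_q<0$, this gives
\begin{equation}\label{eq:light}
M_q(v)=\kappa\,e^{\lambda_q/\alpha_0}\ge 2e^{\lambda_q}.
\end{equation}
Hence $\zeta_q=M_q(v)-M_q(w)>0$. Thus $v$ is totally positive, with $v_i=0<M_i(v)$ for all $i$, and so it is regular. By (\ref{eq:system}), we have $g^{\alpha_0s}(v)=x(s)$ for all $s>0$.

\medskip\noindent
\emph{Step 4: The Core conditions.} Let $t$ be safe, and evaluate all payoffs at $s=1+\delta t$. Then $x_k$ is close to 1 for $k\in H$, and $x_q=(1+o(1))e^{\lambda_q}$ for $q\in\Lambda$.

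First let $H\subseteq S$. No coalition with a positive dividend contains two members of $\Lambda$. By (\ref{eq:light}),
\[
v(N)-v(S)=\sum_{q\notin S}M_q(v)\ge x_{N\setminus S},
\]
so $S$ does not block.

Next let $H\not\subseteq S$. Then $S$ contains at most one of the sets $H-k$. By (\ref{eq:safe}) it suffices to show that $v(S)-w(S)\le x_{S\cap R}$. If $R\subseteq S$, the left-hand side is at most $2+\zeta(\Lambda)+\max_k\theta_k$. This is close to $2+\bar\theta<3$, while $x_R$ is close to $|R|\ge 3$. If $R\not\subseteq S$, the left-hand side is zero unless $H-k\subseteq S$ for some $k\in R$. In that case it equals $\theta_k<1$, while $x_{R-k}$ is close to $|R|-1\ge 2$. We conclude that $\alpha_0(1+\delta t)\in A(v)$ for every safe $t$, and in particular for $t=0$.

For $t\in\mathcal T$, the coalition found at the end of Step 2 is disjoint from $R$. It has the same worth in $v$ as in $w$, so it blocks. Since $t\pm\frac34$ are safe, the $2^r$ parameters $\alpha_0(1+\delta t)$ with $t\in\mathcal T$ lie in different gaps. For small $\delta$, half of these are gaps in $(\alpha_0-\gamma,\alpha_0)$ and half are gaps in $(\alpha_0,\alpha_0+\gamma)$.
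\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We can choose $\alpha_0$ and $\gamma$ with $0<\gamma<\alpha_0$ and $(\alpha_0-\gamma,\alpha_0)\subseteq I$. If $\sup I\ge 1$, we can do so with $\alpha_0\ge 1$. Now apply Theorem \ref{thm:construct}.
\end{proof}

The case $\alpha_0=1$ shows that the largest growth rate permitted by convexity already occurs arbitrarily close to Gately's original value, even when that value is itself in the Core.

\begin{corollary}
Every regular convex $n$-player game has $O(n^{13}\,2^{n/3})$ gaps in total. For every $n\ge 8$ and every $0<\gamma<1$ there is a regular, totally positive $n$-player game whose Gately value is in the Core and which has at least $2^{\lfloor(n-5)/3\rfloor}$ gaps in $(1-\gamma,1+\gamma)$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem[Carstensen(1983)]{Carstensen1983}
Carstensen, P.~J. (1983): ``Complexity of some parametric integer and network programming problems,'' \emph{Mathematical Programming}, 26, 64--75.

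\bibitem[Gately(1974)]{Gately1974}
Gately, D. (1974): ``Sharing the gains from regional cooperation: A game theoretic application to planning investment in electric power,'' \emph{International Economic Review}, 15, 195--208.

\bibitem[Gilles and Mallozzi(2023)]{GM2023}
Gilles, R.~P. and L.~Mallozzi (2023): ``Game theoretic foundations of the Gately power measure for directed networks,'' \emph{Games}, 14(5), 64.

\bibitem[Gilles and Mallozzi(2025)]{GM2025}
Gilles, R.~P. and L.~Mallozzi (2025): ``Gately values of cooperative games,'' \emph{Economic Theory}. We refer to the July 2023 version of arXiv:2208.10189.

\bibitem[Gilles and van den Brink(2025)]{GB2025}
Gilles, R.~P. and R.~van den Brink (2025): ``Construction of compromise values for cooperative games,'' arXiv:2503.05381.

\bibitem[Goemans et~al.(2017)]{GGJ2017}
Goemans, M.~X., S.~Gupta and P.~Jaillet (2017): ``Discrete Newton's algorithm for parametric submodular function minimization,'' in \emph{Integer Programming and Combinatorial Optimization (IPCO 2017)}, Springer.

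\bibitem[Jameson(2006)]{Jameson2006}
Jameson, G.~J.~O. (2006): ``Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions,'' \emph{Mathematical Gazette}, 90, 223--234.

\bibitem[Kalai and Zemel(1982)]{KZ1982}
Kalai, E. and E.~Zemel (1982): ``Totally balanced games and games of flow,'' \emph{Mathematics of Operations Research}, 7, 476--478.

\bibitem[Littlechild and Vaidya(1976)]{LV1976}
Littlechild, S.~C. and K.~G. Vaidya (1976): ``The propensity to disrupt and the disruption nucleolus of a characteristic function game,'' \emph{International Journal of Game Theory}, 5, 151--161.

\bibitem[Mulmuley(1999)]{Mulmuley1999}
Mulmuley, K. (1999): ``Lower bounds in a parallel model without bit operations,'' \emph{SIAM Journal on Computing}, 28, 1460--1509.

\bibitem[Nemesch et~al.(2025)]{NRTW2025}
Nemesch, L., S.~Ruzika, C.~Thielen and A.~Wittmann (2025): ``A survey of exact and approximation algorithms for linear-parametric optimization problems,'' arXiv:2501.11544.

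\bibitem[Radzik(1998)]{Radzik1998}
Radzik, T. (1998): ``Fractional combinatorial optimization,'' in \emph{Handbook of Combinatorial Optimization}, ed.\ by D.-Z. Du and P.~M. Pardalos, Kluwer.

\bibitem[Shapley(1971)]{Shapley1971}
Shapley, L.~S. (1971): ``Cores of convex games,'' \emph{International Journal of Game Theory}, 1, 11--26.

\bibitem[Staudacher and Anwander(2019)]{SA2019}
Staudacher, J. and J.~Anwander (2019): ``Conditions for the uniqueness of the Gately point for cooperative games,'' arXiv:1901.01485.

\bibitem[Topkis(1978)]{Topkis1978}
Topkis, D.~M. (1978): ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, 26, 305--321.

\end{thebibliography}

\end{document}
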